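# Optimal Local Factors in Product Bounds for Stochastic Control Networks of Given Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional reinforcement learning certifies a network of stochastic control systems by multiplying the values of local games. We determine how far these local factors can be raised when all that is known about the interconnection is that its directed cycles are longer than $d$. We assume finite-horizon specifications, independent noise, and transition laws that are continuous in total variation with respect to the internal input. The answer is the value $c_d$ of a game in which the adversary sees the outputs with delay $d$ and its random choices are averaged *geometrically*. The product of these values is a lower bound on the satisfaction probability of every such network. Conversely, $N$ copies of any subsystem can be wired into such a network with satisfaction probability $(c_d+o(1))^N$, using nonlinear maps and deterministic finite-state registers. Hence $c_d$ is the largest valid factor among those that equal one on registers. With $m$ internal input values and horizon $T$, we have $c_0\le c_d\le c_0^{1/m^T}$, and the upper bound can be attained for every $d\ge1$. For finite models whose states and actions are visible to the adversary, a Bellman recursion with convex steps yields a controller maximizing $c_1$.

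## 1. Introduction

A controller for a large stochastic network can rarely be computed, or even evaluated, on the joint state set. Lavaei et al. [LPK+22] avoid the joint state set by solving one game per subsystem. An adversary watches the local state and chooses the internal input, which stands for the rest of the network. Let $\mathsf{val}(\Sigma_i)$ be the probability with which the controlled subsystem $\Sigma_i$ meets its specification $\varphi_i$ against the worst such adversary. Then

$$\mathbb P(\varphi_1\wedge\dots\wedge\varphi_N)\ \ge\ \prod_{i=1}^N\mathsf{val}(\Sigma_i).\tag{1}$$

Their network guarantee [LPK+22, Theorem 3.3] combines (1) with an abstraction error, and they remark that the product is conservative.

The adversary does look too strong, because a subsystem's noise can affect its own input only after travelling around a cycle. In the traffic ring of [LPK+22], with seven cells and horizon two, this never happens. *We find the largest factor that can replace $\mathsf{val}$ in (1) on all networks without short cycles.*

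A one-step example shows the form of the answer. A subsystem outputs a fair bit and receives a bit. It succeeds with probability $\theta\in(0,1)$ if the bits agree, and surely otherwise. Its game value is $\theta$, while its value against a blind adversary is $(1+\theta)/2$. Now give one copy the output of a second copy, and give the second the negated output of the first. Exactly one copy receives its own bit, so the pair succeeds with probability $\theta$. The blind value is therefore not a valid factor. We will see that the best factor is the geometric mean $\sqrt\theta$, under any finite lower bound of at least two on the cycle lengths.

**Contributions.** We consider finite horizons, independent noise, and transition laws that are continuous in total variation in the internal input. State sets may be uncountable. For each delay $d\ge0$ we define a local quantity $c_d\ge\mathsf{val}$ and prove the following.

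- Inequality (1) holds with $c_d$ in place of $\mathsf{val}$ whenever all directed cycles are longer than $d$ (Theorem 3.4).
- For *every* subsystem, $c_d$ is the exact worst-case exponential rate of such networks built from copies of it and deterministic finite-state registers. So no larger factor that equals one on registers is valid. For $d=1$, finite interfaces and a common-support condition, the bound is tight up to a constant independent of the number of copies (Theorem 4.1).
- With $m$ internal input values, $c_d\le c_0^{1/m^T}$, where $c_0=\mathsf{val}$ if the output is the state. If the input changes likelihoods by a factor of at most $e^{\pm\gamma}$, then $c_d$ is within $e^{-\gamma^2/2}$ of the value against a delayed adversary (Theorem 5.1). The first bound is sharp, and the second is sharp to leading order.
- For finite models with visible states and actions, a local Bellman recursion maximizes $c_1$ over randomized controllers that observe past internal inputs (Theorem 5.2).

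Optimality refers to arbitrary interconnection maps, as allowed in [LPK+22, Definition 2.2]. Knowledge of the actual wiring can give more.

**Related Work.** The closest results are (1) and its refinement by Kazemi et al. [KPS+23], who use contracts to restrict the values the adversary may choose. Their networks have no self-loops, yet their recursion still lets the adversary react to the current local state. We keep the input set and restrict the adversary's information. Assume-guarantee rules for probabilistic automata are developed in [KNPQ13, MQK26]. We know of no earlier characterization of the best local factor.

Several tools come from other areas. For $T=1$, $-\log c_1$ is the multivariate Chernoff divergence [MNW23], applied to subprobability measures. For a fixed adversary, our recursion is the soft Bellman recursion of maximum causal entropy [ZBD10]. The lower bound combines the sequence form of strategies [vS96] with the usual mean-field application of Jensen's inequality.

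The two-copy wiring above is a classical hat-guessing strategy [BHKL08]. Hat guessing on complete graphs was used to derandomize auctions [AFG+11, BNW15]. Lemma 4.3(a) is a version of that idea, proved by Beck–Fiala rounding [BF81]. Lemma 4.2 extends to lists a construction of Gadouleau [Gad15, Theorem 5], which uses digraphs from [GR10]. Lemma 4.3(b) passes from guessing to arbitrary payoffs at arbitrary girth, and this is what makes the converse hold for every subsystem.

## 2. Preliminaries

We fix a horizon $T\ge1$, write $[n]=\{1,\dots,n\}$, and set $0^0=1$. Subscripts on signals denote time and superscripts denote subsystems. The prefixes of a word $y=(y_0,\dots,y_{T-1})$ are $y_{<k}$ and $y_{\le k}$, the latter being empty for $k<0$.

We use the following case of the minimax theorem [Sio58]. Let $A,B$ be convex subsets of Euclidean spaces, with $A$ compact. If $F$ is continuous on $A\times B$, concave in its first argument and convex in its second, then $\max_A\inf_BF=\inf_B\max_AF$.

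### 2.1. Networks of Stochastic Control Systems

Until Section 5.2, each subsystem comes with a fixed local controller, whose memory and random choices are part of the state.

**Definition 2.1 (Subsystem).** A subsystem $\Sigma$ has a Borel state set $X$, Euclidean Borel sets $W$ and $Y$ of internal inputs and outputs, and measurable dynamics

$$x_{k+1}=f_k(x_k,w_k,\varsigma_k),\qquad y_k=h(x_k),\qquad 0\le k<T,$$

where $x_0,\varsigma_0,\dots,\varsigma_{T-1}$ are independent. Its specification is a measurable set $\varphi\subseteq X^{T+1}$. We require that, for each $k$ and $x$, the law of $f_k(x,w,\varsigma_k)$ be continuous in $w$ in total variation.

The continuity requirement is automatic for finite $W$. By Scheffé's lemma it also holds for transition densities that are continuous in $w$, and hence in the Lipschitz setting of [LPK+22].

A *register* is a deterministic subsystem with finite $X$ and $W$ that outputs its state and has the trivial specification $\varphi=X^{T+1}$.

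**Definition 2.2 (Network).** A network $\mathcal I$ consists of subsystems $\Sigma_1,\dots,\Sigma_N$ with mutually independent initial states and noises, a digraph on $[N]$, and measurable maps

$$w^i_k=g_i\big((y^j_k)_{j\to i}\big).$$

We write $\mathbb P(\mathcal I)$ for the probability that all specifications hold. The *girth* of $\mathcal I$ is the length of a shortest directed cycle. Self-loops have length one, and acyclic networks have infinite girth.

### 2.2. Success Kernels and Delayed Adversaries

A *quantization* of $\Sigma$ is a nonempty finite set $\hat W\subseteq W$ together with a measurable map $q$ from $Y$ to a finite set $\hat Y$. Its *success kernel* is

$$K(y\|w)=\mathbb P_w\big(q(h(x_k))=y_k\text{ for all }k<T,\text{ and }\varphi\text{ holds}\big),$$

where $\mathbb P_w$ is the law under the fixed input word $w$. More generally, a *kernel* is any nonnegative function on $\hat Y^T\times\hat W^T$. It is *regular* if its support $S=\{y:K(y\|w)>0\}$ is nonempty and does not depend on $w$.

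A *causal law* $\nu$ and a *$d$-delayed adversary* $\pi$ are products of conditional distributions of the forms

$$\nu(y\|w)=\prod_{k<T}\nu_k(y_k\mid y_{<k},w_{<k}),\qquad \pi(w\|y)=\prod_{k<T}\pi_k(w_k\mid y_{\le k-d},w_{<k}).$$

Their product $\nu\pi$ is a probability distribution, obtained by drawing $y_0,w_0,y_1,\dots$ in turn. Let $\Pi_d$ be the set of $d$-delayed adversaries and $\Xi_d$ the finite subset of deterministic ones. Every $\pi\in\Pi_d$ is a mixture of members of $\Xi_d$: draw in advance an independent sample from each of its conditional distributions.

The ordinary game value with delay $d$ is

$$b_d(K)=\min_{\xi\in\Xi_d}\sum_{y,w}\xi(w\|y)K(y\|w),$$

and $b_d(\Sigma)$ is its infimum over quantizations. The factor $\mathsf{val}(\Sigma)$ is the infimum of the satisfaction probability over adversaries that see the state history, so $\mathsf{val}\le b_0$.

**Lemma 2.3.** *Fix quantizations of $\Sigma_1,\dots,\Sigma_N$, whose initial states and noises are independent. Suppose each input $w^i_k\in\hat W_i$ is a function of the quantized outputs of all subsystems up to time $k$. Write $w^i(\mathbf y)$ for the input word determined by $\mathbf y=(y^1,\dots,y^N)$. Then all specifications hold with probability*

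$$\sum_{\mathbf y}\prod_iK_i\big(y^i\|w^i(\mathbf y)\big).\tag{2}$$

*Moreover, for any causal laws $\nu_i$, the product $\prod_i\nu_i(y^i\|w^i(\mathbf y))$ is a probability distribution on $\mathbf y$.*

*Proof.* By induction on time, the closed loop produces $\mathbf y$ exactly when each $\Sigma_i$, driven by its own noise and the fixed word $w^i(\mathbf y)$, produces $y^i$. In that case the state trajectories also agree. Independence gives (2). For the last claim, draw the output symbols in time order. ∎

A network is *quantized* if each $g_i$ has finite range and reads each output $y^j_k$ only through a finite-valued measurable map $q_j$. The following routine approximation is proved in the Appendix.

**Lemma 2.4.** *For every network and every $\varepsilon>0$, some quantized network with the same subsystems and digraph has satisfaction probability within $\varepsilon$ of it. Also, $\mathsf{val}(\Sigma)=b_0(\Sigma)$ if $h$ is the identity.*

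## 3. Problem Definition

We ask for the best bound of the form (1), with no restriction on how a factor is computed from its subsystem.

**Problem 3.1 (Best Local Factor).** Fix an integer $d\ge0$. Call a map $c$ from subsystems to $[0,1]$ *valid* if it equals one on registers and

$$\mathbb P(\mathcal I)\ge\prod_ic(\Sigma_i)$$

for every network of girth greater than $d$. Determine whether there is a largest valid map, and if so, find it.

The condition on registers holds for every $c\ge\mathsf{val}$, so it excludes no improvement of (1).

### 3.1. The Geometric Game

**Definition 3.2.** For a kernel $K$ and $\pi\in\Pi_d$, put $V_T(y,w)=K(y\|w)$. For $k=T-1,\dots,0$, put

$$\begin{aligned}
\bar V_k(y_{\le k},w_{<k})&=\prod_{w_k}V_{k+1}(y_{\le k},w_{\le k})^{\pi_k(w_k\mid y_{\le k-d},\,w_{<k})},\\
V_k(y_{<k},w_{<k})&=\sum_{y_k}\bar V_k(y_{\le k},w_{<k}).
\end{aligned}\tag{3}$$

Set $Z(K,\pi)=V_0$ and $c_d(K)=\inf_{\pi\in\Pi_d}Z(K,\pi)$. Let $c_d(\Sigma)$ be the infimum of $c_d(K)$ over the quantizations of $\Sigma$.

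For fixed $\pi$, the quantity $Z(K,\pi)$ is continuous and nondecreasing in $K$.

If $Y$ and $W$ are finite, the identity quantization attains $c_d(\Sigma)$. Indeed, an adversary for a coarser quantization is also one for the identity. Hölder's inequality and backward induction show that each coarse $V_k$ is at least the sum of the fine $V_k$ that it merges.

For deterministic $\pi$, $Z(K,\pi)$ is the satisfaction probability, so $c_d\le b_d\le1$. For $d=0$, the distribution $\pi_k$ may depend on all arguments of $\bar V_k$, and the best choice replaces the geometric mean by a minimum. Therefore

$$\mathsf{val}\ \le\ b_0=c_0\ \le\ c_1\ \le\dots\le\ c_T=c_{T+1}=\cdots.\tag{4}$$

In particular, $c_d=1$ on registers.

Part (a) of the next lemma drives the converse, and part (b) drives the lower bound.

**Lemma 3.3.** *Let $K$ be regular with support $S$, and let $\mathcal N$ be the set of causal laws vanishing outside $S$.*

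*(a) For each $\pi\in\Pi_d$ there are $\nu^\pi\in\mathcal N$ and real functions $\Delta_k(y_{\le k},w_{\le k})$ such that*

$$K(y\|w)=Z(K,\pi)\,\nu^\pi(y\|w)\exp\Big(\sum_{k<T}\Delta_k\Big),\qquad \sum_{w_k}\pi_k(w_k\mid y_{\le k-d},w_{<k})\,\Delta_k=0.\tag{5}$$

*(b) The infimum defining $c_d(K)$ is attained, and*

$$\log c_d(K)=\max_{\nu\in\mathcal N}\min_{\pi\in\Pi_d}J(\nu,\pi),\qquad J(\nu,\pi):=\mathbb E_{\nu\pi}\log\frac{K(y\|w)}{\nu(y\|w)}.\tag{6}$$

*Proof.* (a) By backward induction, $V_k>0$ exactly when $y_{<k}$ is a prefix of a word in $S$, and $\bar V_k>0$ exactly when $y_{\le k}$ is. Put $\nu^\pi_k=\bar V_k/V_k$ where $V_k>0$, and choose it arbitrarily elsewhere. Put $\Delta_k=\log(V_{k+1}/\bar V_k)$ where $\bar V_k>0$, and $\Delta_k=0$ elsewhere.

For $y\in S$ the first identity in (5) telescopes. For $y\notin S$ both sides vanish. The second identity is the logarithm of the first line of (3).

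(b) By (5), each $\Delta_k$ has mean zero under $\nu\pi$. Hence

$$J(\nu,\pi)=\log Z(K,\pi)-\mathrm{KL}(\nu\pi\,\|\,\nu^\pi\pi),$$

where $\mathrm{KL}$ is relative entropy. It follows that $\max_\nu J(\nu,\pi)=\log Z(K,\pi)$.

A family of distributions $\nu(\cdot\|w)$ is causal exactly when, for each $k$, its marginal on $y_{\le k}$ depends only on $w_{<k}$. Likewise, $\pi(\cdot\|y)$ is $d$-delayed exactly when its marginal on $w_{\le k}$ depends only on $y_{\le k-d}$. These conditions are linear, so $\mathcal N$ and $\Pi_d$ are compact convex sets of arrays. As a function of these arrays, $J$ is continuous, concave in $\nu$, and linear in $\pi$. The minimax theorem gives (6), and compactness gives attainment. ∎

### 3.2. The Improved Product Bound

**Theorem 3.4.** *Let $\mathcal I$ be a network in which every directed cycle through $i$ is longer than the integer $d_i\ge0$. Then*

$$\mathbb P(\mathcal I)\ \ge\ \prod_{i=1}^Nc_{d_i}(\Sigma_i).$$

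*Proof.* By Lemma 2.4, we may assume that the network is quantized, with success kernels $K_i$. Fix $\eta>0$. The kernels $K'_i=K_i+\eta$ are regular. Let $\nu_i$ attain the maximum in (6) for $K'_i$ and delay $d_i$.

Run an auxiliary network with the same interconnection maps, in which node $i$ draws $y^i_k$ from $\nu_{i,k}(\cdot\mid y^i_{<k},w^i_{<k})$ using private randomness. Its output law is $\prod_i\nu_i(y^i\|w^i(\mathbf y))$. Jensen's inequality under this law gives

$$\log\sum_{\mathbf y}\prod_iK'_i\big(y^i\|w^i(\mathbf y)\big)\ \ge\ \sum_i\mathbb E\log\frac{K'_i(y^i\|w^i)}{\nu_i(y^i\|w^i)}.\tag{7}$$

Fix $i$ and condition on the private randomness of all other nodes. We claim that if $j$ is at directed distance $\ell$ from $i$, then $y^j_k$ is a function of $y^i_{\le k-\ell}$. For unreachable $j$, this means that $y^j_k$ is constant.

The claim is trivial for $j=i$. For $j\ne i$, the symbol $y^j_k$ is determined by the outputs before time $k$ of $j$ and its in-neighbors. These nodes are at distance at least $\ell-1$ from $i$, so the claim follows by induction on $k$.

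Every in-neighbor of $i$ is at distance at least $d_i$ from $i$. Thus $w^i_k$ is a function of $y^i_{\le k-d_i}$, and the conditional law of $(y^i,w^i)$ is $\nu_i\xi$ for some $\xi\in\Xi_{d_i}$. By (6), the $i$-th term on the right of (7) is at least $\log c_{d_i}(K'_i)$.

Since $c_{d_i}(K'_i)\ge c_{d_i}(K_i)\ge c_{d_i}(\Sigma_i)$, exponentiating (7) and letting $\eta\to0$ proves the theorem by (2). ∎

**Remark 3.5.** On acyclic networks the best factor is the open-loop value $b_T$. To prove validity, sum (2) over the outputs of a sink, delete the sink, and repeat. For optimality, feed each subsystem a fixed word from a register. The next section shows that no finite lower bound on the girth can substitute for acyclicity when $c_T<b_T$.

## 4. Extremal Networks

Let $p_d(\Sigma,N)$ be the infimum of $\mathbb P(\mathcal I)$ over networks of girth greater than $d$ that consist of $N$ copies of $\Sigma$ and finitely many registers. The following theorem solves Problem 3.1.

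**Theorem 4.1.** *For every subsystem $\Sigma$ and every integer $d\ge0$,*

$$p_d(\Sigma,N)\ge c_d(\Sigma)^N\qquad\text{and}\qquad\lim_{N\to\infty}p_d(\Sigma,N)^{1/N}=c_d(\Sigma).$$

*Consequently, $c_d$ is valid, and every valid map $c$ satisfies $c\le c_d$.*

*If $Y$ and $W$ are finite and the success kernel is regular, there is a constant $C=C(\Sigma)$ such that $p_1(\Sigma,N)\le C\,c_1(\Sigma)^N$ for all $N$.*

By (5), it suffices to build a network in which the terms $\Delta_k$ of the different copies have a small sum for *every* realization of the outputs. Independent random inputs would give cancellation only on average. Section 4.1 obtains it deterministically, and Section 4.2 builds the network.

### 4.1. Balancing by Hat Guessing

**Lemma 4.2.** *For all integers $d,L\ge1$ and every $\varepsilon>0$, there are a digraph $D$ of girth greater than $d$ and a finite set $A$ with the following property. Suppose each vertex $v$ receives an arbitrary list $\Lambda_v\subseteq A$ of size at most $L$. Then each $v$ can compute an element $\sigma_v\in A$ from the lists of its in-neighbors, so that $\sigma_v\in\Lambda_v$ for at most an $\varepsilon$ fraction of the vertices.*

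*Proof.* Choose $s\ge1$ with $Ld^s\le\varepsilon n$, where $n=(d+1)^s$. The vertex set is $\mathbb Z_{d+1}^s$, with $u\to v$ when $v-u\in\{0,1\}^s\setminus\{0\}$. Along a cycle, some coordinate is incremented a positive multiple of $d+1$ times. So the girth exceeds $d$.

Let $\mathbb F$ be a finite field with more than $2^n$ elements. Let $H$ be the cyclic shift $(Hz)_a=z_{a-1}$ on $\mathbb F^{d+1}$, and put $M=(I-H)^{\otimes s}$. Then $M$ has rank $d^s$ and unit diagonal. An off-diagonal entry $M_{vu}$ is nonzero only if $u\to v$.

Some $\tau\in\mathbb F^n$ agrees with every vector in the image of $M$ in at most $d^s$ coordinates. Indeed, the projection of that image onto any $d^s+1$ coordinates is a proper subspace. A uniformly random $\tau$ projects into it with probability at most $1/|\mathbb F|$, and there are at most $2^n$ sets of coordinates.

Take $A=\mathbb F^L$. Enumerate each list by a fixed rule as $a_v^1,\dots,a_v^L$, padding with zero vectors. Let $z^l_v$ be the $l$-th coordinate of $a^l_v$. Define the $l$-th coordinate of $\sigma_v$ to be

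$$\tau_v-\sum_{u\ne v}M_{vu}z^l_u.$$

If $\sigma_v=a^l_v$, then $(Mz^l)_v=\tau_v$. For each $l$ this happens at no more than $d^s$ vertices. Hence $\sigma_v\in\Lambda_v$ for at most $Ld^s\le\varepsilon n$ vertices. ∎

Now let $\beta$ be a distribution on a finite set $R$. Let $\mathcal F$ be a nonempty finite set of functions $R\to[-1,1]$ with mean zero under $\beta$. Each vertex $i$ of a digraph on $[N]$ receives a *label* $\psi_i\in\mathcal F$. A *strategy* selects each $r_i\in R$ as a function of the labels of the in-neighbors of $i$. Its *excess* is the maximum of $\sum_i\psi_i(r_i)$ over all labelings.

**Lemma 4.3.** *(a) For every $N$, the complete loopless digraph on $[N]$ has a strategy of excess at most $2|\mathcal F|$.*

*(b) For every $d\ge1$ and $\varepsilon>0$, there are an $N$ and a digraph on $[N]$ of girth greater than $d$ that has a strategy of excess at most $3\varepsilon N$.*

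*Proof.* (a) Write $\boldsymbol\psi_{-i}$ for the labels other than $\psi_i$. Introduce variables $z(i,\boldsymbol\psi_{-i},r)\in[0,1]$, initially equal to $\beta(r)$. The variables with a given $(i,\boldsymbol\psi_{-i})$ form a *group*, whose sum we keep equal to one. For each labeling $\boldsymbol\psi$, consider the linear form

$$\sum_i\sum_rz(i,\boldsymbol\psi_{-i},r)\,\psi_i(r),$$

which is initially zero. Each variable occurs in at most $|\mathcal F|$ forms.

Suppose that $n>0$ variables are fractional. A group containing one of them contains at least two, so there are at most $n/2$ such groups. Fewer than $n/2$ forms contain more than $2|\mathcal F|$ fractional variables. Hence some nonzero direction in the fractional variables preserves all these group sums and forms. Move in that direction until another variable becomes integral, and repeat.

At the end each group selects one $r$, which defines a strategy. A form stays zero until it has at most $2|\mathcal F|$ fractional variables. After that it changes by at most $2|\mathcal F|$ in total.

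(b) Approximate $\beta$ by a rational distribution. This gives an integer $n$ and a map $e:[n]\to R$ such that the averages $\bar\psi=\frac1n\sum_{l}\psi(e(l))$ satisfy $|\bar\psi|\le\varepsilon$ for all $\psi\in\mathcal F$.

Take $D$ and $A$ from Lemma 4.2 with $L=\lceil|\mathcal F|/\varepsilon^2\rceil$. Replace each vertex $v$ by a block $\{(v,j):j\in[n]^A\}$. Join every vertex of block $u$ to every vertex of block $v$ when $u\to v$. The girth remains greater than $d$.

Give $[n]^A$ the uniform probability measure. For $\psi\in\mathcal F$ and $a\in A$, put $\psi^{a}(j)=\psi(e(j_a))-\bar\psi$. For fixed $\psi$, these functions are orthogonal and have $L^2$ norm at most one. Given a labeling, let $\chi_{v,\psi}(j)$ indicate that $(v,j)$ has label $\psi$, and set

$$\alpha_v(a)=\sum_{\psi\in\mathcal F}\langle\chi_{v,\psi},\psi^{a}\rangle.$$

The Cauchy–Schwarz and Bessel inequalities give

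$$\sum_a\alpha_v(a)^2\le|\mathcal F|\sum_\psi\sum_a\langle\chi_{v,\psi},\psi^{a}\rangle^2\le|\mathcal F|\sum_\psi\|\chi_{v,\psi}\|_2^2=|\mathcal F|.$$

So the list $\Lambda_v=\{a:\alpha_v(a)>\varepsilon\}$ has at most $L$ elements. It depends only on the labels in block $v$.

Vertex $(v,j)$ can therefore compute $\sigma_v$, and it selects $e(j_{\sigma_v})$. If $\sigma_v\notin\Lambda_v$, the average payoff in block $v$ is at most $\alpha_v(\sigma_v)+\varepsilon\le2\varepsilon$. The other blocks form at most an $\varepsilon$ fraction and have average payoff at most one. ∎

### 4.2. Proof of Theorem 4.1

The bound $p_d\ge c_d^N$ and the validity of $c_d$ follow from Theorem 3.4. Disjoint unions show that $p_d(\Sigma,N)$ is submultiplicative in $N$. Hence $p_d(\Sigma,N)^{1/N}$ converges to its infimum, which we must bound by $c_d(\Sigma)$.

For $d=0$, one copy with a self-loop and a register recording its quantized outputs realizes any member of $\Xi_0$. Thus $p_0(\Sigma,1)\le b_0(\Sigma)=c_0(\Sigma)$.

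Now let $d\ge1$. Fix a quantization with success kernel $K$, a regular kernel $K'\ge K$, and $\pi\in\Pi_d$. Apply Lemma 3.3(a) to $K'$, and let $B>0$ bound all the $|\Delta_k|$.

**Step 1: the feedback law.** Take $R=\Xi_d$, and let $\beta$ be the distribution obtained by drawing all choices of $\pi$ in advance. For a history $z=(y_{\le k},w_{<k})$ and $r\in R$, write $r(z)$ for the input that $r$ chooses at time $k$. It depends on $z$ only through $y_{\le k-d}$ and $w_{<k}$. Put

$$\psi_z(r)=B^{-1}\Delta_k\big(z,r(z)\big).$$

By (5), these functions have mean zero under $\beta$. Let $\mathcal F$ be the set of all of them.

Take a digraph $G$ on $[N]$ of girth greater than $d$, with a strategy of excess at most $E$. Place a copy of $\Sigma$ at each vertex. At time $k$, copy $i$ has history $z^i_k=(y^i_{\le k},w^i_{<k})$ and receives the label $\psi_{z^i_k}$. The strategy selects $r^i_k\in R$, and we set $w^i_k=r^i_k(z^i_k)$. For every output array and every $k$,

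$$\sum_i\Delta_k(y^i_{\le k},w^i_{\le k})\le BE.$$

By Lemma 2.3 and (5), the probability that all specifications hold is at most

$$\sum_{\mathbf y}\prod_iK'\big(y^i\|w^i(\mathbf y)\big)\le Z(K',\pi)^Ne^{TBE}\sum_{\mathbf y}\prod_i\nu^\pi\big(y^i\|w^i(\mathbf y)\big)=Z(K',\pi)^Ne^{TBE}.\tag{8}$$

**Step 2: realization by a network.** Attach registers $\mathsf R^i_1,\dots,\mathsf R^i_d$ to copy $i$. At time $k$:

- $\mathsf R^i_1$ holds $(k,y^i_{<k},r^i_{<k})$;
- $\mathsf R^i_l$ holds $(k,y^i_{\le k-l})$ for $2\le l\le d$, and obtains its next content from $\mathsf R^i_{l-1}$.

The content of $\mathsf R^j_1$ determines $w^j_{<k}$ recursively. Together with the current output of copy $j$, it therefore determines $z^j_0,\dots,z^j_k$. So $r^i_0,\dots,r^i_k$ are functions of the current outputs of $j$ and $\mathsf R^j_1$, as $j$ ranges over the in-neighbors of $i$ in $G$.

These outputs and $y^i_k$ determine the input $(y^i_k,r^i_k)$ of $\mathsf R^i_1$. The same outputs and the content of $\mathsf R^i_d$ determine $w^i_0,\dots,w^i_k$ recursively. Thus static interconnection maps realize the feedback law of Step 1.

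Call a copy together with its registers a cluster. The only arcs inside a cluster form the cycle $i\to\mathsf R^i_1\to\dots\to\mathsf R^i_d\to i$, of length $d+1$. Every arc between clusters projects to an arc of $G$, so any other cycle projects to a closed walk of positive length in $G$. The network therefore has girth greater than $d$.

**Step 3: conclusion.** Take $K'=K+\eta$ and use Lemma 4.3(b). Since $B$ does not depend on $\varepsilon$, letting $\varepsilon\to0$ in (8) gives

$$\inf_Np_d(\Sigma,N)^{1/N}\le Z(K+\eta,\pi).$$

Let $\eta\to0$, and then take the infimum over $\pi$ and over quantizations. This proves the limit formula. Any valid $c$ satisfies $c(\Sigma)^N\le p_d(\Sigma,N)$ for all $N$, so $c\le c_d$.

For the last claim, use the identity quantization, $K'=K$, an optimal $\pi\in\Pi_1$, and Lemma 4.3(a). Then (8) gives $C=e^{2TB|\mathcal F|}$. ∎

**Remark 4.4.** For small networks, bounds that are not products can be better than Theorem 3.4. Theorem 4.1 limits these too. No bound depending only on the subsystems and on the fact that the girth exceeds $d$ has a better exponential rate on the networks defining $p_d$.

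## 5. Consequences for Compositional Synthesis

### 5.1. The Size of the Improvement

**Theorem 5.1.** *Let $\Sigma$ be a subsystem and $d\ge0$.*

*(a) If $W$ has $m<\infty$ elements, then $c_0(\Sigma)\le c_d(\Sigma)\le c_0(\Sigma)^{1/m^T}$.*

*(b) Suppose a measure $\mu$ on $\varphi$ satisfies $e^{-\gamma}\mu(F)\le\mathbb P_w(F)\le e^{\gamma}\mu(F)$ for all input words $w$ and all measurable $F\subseteq\varphi$. Then*

$$e^{-\gamma^2/2}\,b_d(\Sigma)\le c_d(\Sigma)\le b_d(\Sigma).$$

*Proof.* It suffices to treat one quantization, with success kernel $K$.

(a) Since $c_0(K)\le1$, we may take $m=|\hat W|$. Let $P_k$ be the probability that the first $k$ quantized outputs are $y_{<k}$. Then $P_0=1$, $P_{k+1}$ does not depend on $w_k$, and $\sum_{y_k}P_{k+1}=P_k$.

Run (3) with the uniform adversary, which belongs to every $\Pi_d$. Backward induction gives $V_k\le P_k$. Let $M_k$ be the result of using minima in place of geometric means, so that $M_0=c_0(K)$. We claim that

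$$V_k\le P_k^{1-s_k}M_k^{s_k},\qquad s_k=m^{k-T}.$$

This is an equality for $k=T$. If it holds at $k+1$, then

$$\bar V_k\le P_{k+1}^{1-1/m}\Big(\min_{w_k}V_{k+1}\Big)^{1/m}\le P_{k+1}^{1-s_k}\Big(\min_{w_k}M_{k+1}\Big)^{s_k}.$$

Summing over $y_k$ and applying Hölder's inequality proves it at $k$. The case $k=0$ is the upper bound, and the lower bound is (4).

(b) We may assume that $p=\mu(\varphi)>0$, in which case $K$ is regular. Let $\nu(y)$ be the law of the quantized outputs under $\mu/p$. It is causal because it does not depend on $w$. On its support,

$$\ell=\log\frac{K(y\|w)}{p\,\nu(y)}\in[-\gamma,\gamma].$$

Hoeffding's lemma gives $\log\mathbb Ee^\ell\le\mathbb E\ell+\gamma^2/2$. Thus, for every $\pi\in\Pi_d$,

$$J(\nu,\pi)=\log p+\mathbb E_{\nu\pi}\ell\ \ge\ \log\sum_{y,w}\pi(w\|y)K(y\|w)-\frac{\gamma^2}2\ \ge\ \log b_d(K)-\frac{\gamma^2}2.$$

Now apply (6). ∎

In particular, suppose $W$ is finite, the output is the state, and $\mathsf{val}(\Sigma)=0$. Then every valid factor vanishes on $\Sigma$, for every $d$.

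### 5.2. Optimal Controllers without Self-Loops

Consider a model with finite sets $X,U,W$, initial law $t_0$, and transition probabilities $t(x'\mid x,u,w)$. After taking the product with a specification automaton, we may assume that the objective is $x_T\in F$.

A controller $\rho$ draws $u_k$ from $\rho_k(\cdot\mid x_{\le k},u_{<k},w_{<k})$. The output is $y_k=(x_k,u_k)$, so that states and actions are visible to the adversary, as in [LPK+22]. Write $\Sigma^\rho$ for the resulting subsystem.

For a distribution $\mu$ on $X$ and a function $Q:X\times U\times W\to[0,1]$, define

$$\mathsf B(\mu,Q)=\inf_{\lambda}\ \sum_x\mu(x)\max_u\prod_wQ(x,u,w)^{\lambda(w)},\tag{9}$$

where $\lambda$ ranges over distributions on $W$ with full support. Each product is either identically zero or the exponential of a linear function of $\lambda$. So (9) is a convex problem in $|W|$ variables.

**Theorem 5.2.** *Put $Q_{T-1}(x,u,w)=t(F\mid x,u,w)$ and*

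$$Q_{k-1}(x,u,w)=\mathsf B\big(t(\cdot\mid x,u,w),Q_k\big),\qquad 1\le k<T.$$

*Then $\max_\rho c_1(\Sigma^\rho)=\mathsf B(t_0,Q_0)$. The maximum is attained by a randomized controller that uses only $k$, $x_k$ and $(x_{k-1},u_{k-1},w_{k-1})$.*

*Proof.* Define $P_k$ as in the preceding proof. Since $P_{k+1}$ does not depend on $w_k$, it factors out of the geometric mean in (3). Hence $V_k=P_kv_k$, where $v_T=Q_{T-1}(x_{T-1},u_{T-1},w_{T-1})$ and, for $z=(y_{<k},w_{<k})$,

$$v_k(z)=\sum_{x,u}t(x\mid z)\,\rho_k(u\mid z,x)\prod_wv_{k+1}(z,x,u,w)^{\pi_k(w\mid z)}.\tag{10}$$

Here $t(\cdot\mid z)$ uses the last triple of $z$, and is $t_0$ when $k=0$.

With delay one, each history $z$ has its own variable $\pi_k(\cdot\mid z)$. The right side of (10) is continuous and nondecreasing in $v_{k+1}$. So the infimum over $\pi$ can be taken backwards, one history at a time. Full support costs nothing, because mixing in a vanishing amount of the uniform distribution gives a limit no larger than the original value.

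We show by backward induction that the minimized $v_k$ is at most $Q_{k-1}$ evaluated at the last triple, with equality for a suitable controller. For $k=0$, read $Q_{-1}=\mathsf B(t_0,Q_0)$.

Substitute $Q_k$ for $v_{k+1}$ in (10). The result is linear in $\rho_k(\cdot\mid z,\cdot)$ and convex in $\pi_k(\cdot\mid z)$. By the minimax theorem, its max-inf is attained and equals $\mathsf B(t(\cdot\mid z),Q_k)$. A maximizer can be chosen to depend on $z$ only through $k$ and the last triple. This completes the induction. ∎

The minimax recursion underlying [LPK+22] uses $\sum_x\mu(x)\max_u\min_wQ(x,u,w)$ in place of (9). Once self-loops are excluded, (9) gives a guarantee at least as large. By Theorem 4.1, no valid factor gives a larger one for this class of controllers and outputs.

## 6. Case Studies

**Matching subsystem.** Let $m\ge2$ and $0<\theta<1$. The outputs $y_0,\dots,y_{T-1}$ are independent and uniform on $W=[m]$. The specification holds with probability $\theta$ if $w=y$, and surely otherwise. Thus $K(y\|w)=m^{-T}\theta^{\mathbf 1[w=y]}$.

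For uniform $\nu$ and any adversary with delay $d\ge1$, the event $w=y$ has probability $m^{-T}$. So $J=m^{-T}\log\theta$. Together with (6) and Theorem 5.1(a), this gives

$$\mathsf{val}=c_0=\theta,\qquad c_d=\theta^{1/m^T},\qquad b_d=1-\frac{1-\theta}{m^T}\qquad(d\ge1).$$

Theorem 5.1(a) is therefore sharp, and the factor in (1) can be close to zero while $c_1$ is close to one. Moreover $c_d<b_T$ for all $d$. The open-loop value is invalid even when the girth is so large that every input is independent of the receiving subsystem's noise.

For $T=1$, $m=2$ and $\theta=e^{-2\gamma}$, let the final state record only success or failure. The hypothesis of Theorem 5.1(b) then holds, and

$$\frac{c_1}{b_1}=\frac1{\cosh\gamma},\qquad \frac{\mathsf{val}}{b_1}=\frac{e^{-\gamma}}{\cosh\gamma}.$$

So the constant $1/2$ in that theorem is optimal, while (1) loses at first order in $\gamma$.

**Linear Gaussian safety.** Let $T\ge2$, $\alpha,\gamma,L>0$, and

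$$x_0=0,\qquad x_{k+1}=\alpha x_k+\gamma w_k+\varsigma_k,\qquad y_k=x_k,\qquad |w_k|\le1,$$

with standard normal noise. The specification is $|x_k|\le L$ for all $k\le T$. Let $p$ be its probability under zero input.

Put $\Psi(u)=\mathbb P(|u+\varsigma_0|\le L)$. This function is even, has a bounded second derivative, and satisfies $\Psi'(u)<0$ for $u>0$. Consider the adversary that plays zero until the last step and then plays $\operatorname{sgn}x_{T-1}$. It shows that

$$\mathsf{val}\le\mathbb E_0\Big[\mathbf 1\big[\textstyle\max_{k<T}|x_k|\le L\big]\,\Psi(\alpha|x_{T-1}|+\gamma)\Big]=p-\kappa\gamma+O(\gamma^2)$$

as $\gamma\to0$, for some $\kappa>0$ independent of $\gamma$.

In contrast, $c_{T-1}\ge pe^{-T\gamma^2/2}$. The argument adapts the usual proof of Borell's inequality for shifts of symmetric sets. Fix a quantization. Its kernel is regular because the laws $\mathbb P_w$ are equivalent. Let $\nu$ be the law of the quantized outputs under $\mathbb P_0(\cdot\mid\varphi)$. Then

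$$\frac{K(y\|w)}{\nu(y)}=p\,\mathbb E_0\Big[\exp\sum_{k<T}\big(\gamma w_k\varsigma_k-\tfrac12\gamma^2w_k^2\big)\ \Big|\ y,\varphi\Big].$$

An adversary with delay $T-1$ sees at most the deterministic symbol $y_0$, so $w$ and $y$ are independent under $\nu\pi$. By symmetry, $\mathbb E_0[\varsigma_k\mid\varphi]=0$. Jensen's inequality now gives $J(\nu,\pi)\ge\log p-T\gamma^2/2$, and (6) proves the claim.

Every network of $N$ copies with girth at least $T$ is therefore safe with probability at least $p^Ne^{-NT\gamma^2/2}$. For small $\gamma$, inequality (1) certifies at most $p^Ne^{-\kappa N\gamma/(2p)}$.

## 7. Conclusion

For finite-horizon networks with independent noise and total-variation continuity in the internal input, we identified the largest local factor, normalized to one on registers, that is valid under a given lower bound on the girth. The factor of [LPK+22] is optimal when self-loops are allowed and the output is the state. Excluding short cycles replaces the adversary's minimum by a delayed geometric mean, and networks built from hat guessing show that nothing larger is valid.

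The extremal networks use nonlinear maps and large in-degrees. We have not determined the best factor for linear interconnections or for a fixed degree bound. Model-free learning of (9) is also left open.

## Appendix: Proof of Lemma 2.4

We first make the ranges finite. Choose a dense sequence in $W_i$, and let $a_{i,n}(w)$ be the first nearest point to $w$ among its first $n$ terms. Then $a_{i,n}(w)\to w$. Let $t_{i,k}(x,w)$ denote the transition law of $\Sigma_i$ at time $k$. Replacing the transition laws one time step at a time shows that using $a_{i,n}\circ g_i$ in place of $g_i$ changes the law of the trajectory, in total variation, by at most

$$\sum_{k<T}\sum_i\mathbb E\,\big\|t_{i,k}(x^i_k,w^i_k)-t_{i,k}\big(x^i_k,a_{i,n}(w^i_k)\big)\big\|_{\mathrm{TV}}.$$

The expectation is taken in the original network. It tends to zero by the continuity requirement and dominated convergence.

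Now suppose each $g_i$ has finite range. Let $\mu$ be the sum over $k<T$ of the laws of the joint output at time $k$. Each level set of $g_i$ can be approximated in $\mu$-measure by finite unions of measurable rectangles in the coordinates $j\to i$, since these unions form a generating algebra. Taking common refinements gives finite-valued maps $q_j$ and finite-range maps $\hat g_i$ that read only $(q_j(y^j))_{j\to i}$, with $\sum_i\mu(\hat g_i\ne g_i)$ as small as desired.

Drive both networks with the same initial states and noise. Their trajectories agree unless some $\hat g_i$ differs from $g_i$ along the trajectory of the first network. This has probability at most $\sum_i\mu(\hat g_i\ne g_i)$, which proves the first claim.

For the second claim, let $h$ be the identity, and consider one subsystem under a history-dependent adversary $w_k=g_k(y_{\le k})$. Randomized adversaries reduce to this case by conditioning on their randomness. Both approximation steps apply to the maps $g_k$, now with rectangles in $Y^{k+1}$. They produce a quantization and a member of $\Xi_0$ with arbitrarily close satisfaction probability. Hence $b_0\le\mathsf{val}$, and the reverse inequality was noted in Section 2.2. ∎
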